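# Metastable states that see the planted partition: Exact count and collapse of the modularity landscape at half the recovery threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saddle-point estimate of Kawamoto and Kabashima predicts that modularity on the two-group stochastic block model has only subexponentially many metastable states once the average degree exceeds a finite value. We ask where the metastable states correlated with the planted partition really disappear, and we answer rigorously. At every large fixed degree their number is exponential, and we determine its typical growth rate. The collapse occurs at logarithmic degree, at exactly half the exact recovery threshold. There the count jumps from $\exp(N^{1/2-o(1)})$ to a Poisson power of two, and then to one. Cluster updates do not move this transition, but updates of $k$ spins remove the correlated states with a suboptimal cut from $1/(k+1)$ of the recovery threshold onward.

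*Introduction*— Greedy maximization of modularity [1], as in the Louvain algorithm [2], stops at a metastable state, that is, a partition that no single move improves. Kawamoto and Kabashima [3] estimated the mean number of these states in the stochastic block model by the method of Tanaka and Edwards [4]. They found a curve at finite average degree beyond which the estimate is no longer exponential, and proposed it as the detectability limit of greedy algorithms. They also doubted that cluster updates would help much.

Their equations always have a solution with zero overlap, which does not depend on the community strength. The predicted transition therefore concerns states with nonzero overlap, which we call *informative*. These are the states in which a greedy algorithm ends once it has picked up the signal. How many are there, and when is only one left?

Earlier rigorous work does not settle this. The optimal partition misplaces $o(N)$ vertices when the degree diverges, and none when it grows faster than $\log N$ [5]. Nearly optimal partitions are close to the planted one, and there is an overlap gap for three or more groups [6]. A swap version of the Louvain moves succeeds at polynomial degrees [7]. Other studies treat local optima without a planted partition [8], or uncorrelated with it [9]. The degeneracy of modularity has been documented through examples and computation [10,11].

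Closest in method are Coja-Oghlan [12] and Coja-Oghlan, Cooley, Kang, and Skubch [13], who determine minimum bisections using a frozen core whose complement has small components. We borrow that picture. Here it must cover every informative local optimum, and the count is decided by the volume term of modularity, which couples the components. To our knowledge, the counts and transitions below are new. Complete proofs are in the Supplemental Material.

*Stochastic block model*— The $N$ vertices form two groups $V_1,V_2$ of equal size, with planted spins $t_i=+1$ and $t_i=-1$, respectively. Edges appear independently, with probability $\rho_{\rm in}=2a/N$ inside a group and $\rho_{\rm out}=2b/N$ between groups. The average degree is $c=a+b$, and $\epsilon=b/a\in(0,1)$ is fixed. We write

$$
z=\sqrt\epsilon,\qquad g=\sqrt{ab},\qquad \Delta=(\sqrt a-\sqrt b)^2=\frac{(1-z)^2}{1+z^2}\,c,\qquad p=\frac{e^{-\Delta}}{\sqrt{4\pi g}}. \tag{1}
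$$

A non-isolated vertex is *tied* if it has equally many neighbors in the two groups. For large $c$, this has probability $(1+o(1))p$. The threshold for recovering $\boldsymbol t$ exactly is $\Delta/\log N=1$ [14,15]. We abbreviate "with probability tending to one" as w.h.p.

*Modularity and its informative states*— Let $A$ be the adjacency matrix, $c_i$ the degree of vertex $i$, and $\alpha=1/(cN)$ the standard resolution. With $B_{ij}=A_{ij}-\alpha c_ic_j$, the modularity of $\boldsymbol s\in\{\pm1\}^N$ is

$$
Q(\boldsymbol s)=\sum_{ij}s_iB_{ij}s_j=2|E|-4\,\mathrm{cut}(\boldsymbol s)-\alpha M(\boldsymbol s)^2,\qquad M(\boldsymbol s)=\sum_i c_is_i . \tag{2}
$$

Here $\mathrm{cut}(\boldsymbol s)$ is the number of edges with opposite spins at their ends. Isolated vertices do not affect $Q$, so we freeze their spins at $t_i$.

As in Ref. [3], $\boldsymbol s$ is *metastable* if no single flip increases $Q$. This means that

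$$
s_i(A\boldsymbol s)_i\ \ge\ \alpha c_i\,(s_iM-c_i)\qquad\text{for all } i. \tag{3}
$$

Fix $\delta\in(0,1)$. A state is *informative* if $m(\boldsymbol s)=N^{-1}\sum_i s_it_i\ge\delta$. Let $\mathcal N_+$ be the number of informative metastable states, and let $\mathcal N_0$ be the number of global maximizers of Eq. (2) with $m>0$. For large $c$, Lemma 1 below shows that w.h.p. $1\le\mathcal N_0\le\mathcal N_+$. It also shows that every greedy run started from $m\ge2\delta$ ends in a state counted by $\mathcal N_+$.

*Number of metastable states at fixed degree*— We first find the typical count in the regime of Ref. [3].

**Theorem 1.** *There is $c_0=c_0(\epsilon,\delta)$ such that, for every fixed $c\ge c_0$, the quantities $N^{-1}\log\mathcal N_+$ and $N^{-1}\log\mathcal N_0$ converge in probability to constants $f\ge f_0>0$ that do not depend on $\delta$. As $c\to\infty$, both constants equal*

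$$
(1+o(1))\,\frac{e^{-\Delta}}{\sqrt{4\pi g}}\,\log 2. \tag{4}
$$

An exact expression for $f$ is given in Eq. (S9). The mean count is then exponential too, so the predicted subexponential phase is absent at all large fixed degrees. The leading term comes from tied vertices, which a continuous approximation of the local field cannot represent.

*Collapse of the landscape*— A tied vertex is not free. By Eq. (3), it prefers the side of smaller volume. The planted partition has a random volume imbalance

$$
M(\boldsymbol t)=\sqrt{2aN}\,Z_N,
$$

where $Z_N$ is asymptotically standard normal. The tied vertices have total volume about $2gNp$. If they can cancel the imbalance, they can do so in very many ways. If they cannot, all of them are forced to one side.

Let $H(x)=-x\log x-(1-x)\log(1-x)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $c\to\infty$ with $c=O(\log N)$, and suppose that $\sqrt N e^{-\Delta}\to\mu\in[0,\infty]$.*

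*(a) If $\mu=\infty$, then w.h.p. both $\log\mathcal N_+$ and $\log\mathcal N_0$ equal $(1+o(1))Np\log2$.*

*(b) If $\mu=0$, then w.h.p. $\mathcal N_+=\mathcal N_0=1$.*

*(c) If $0<\mu<\infty$, put*

$$
y=\mu\sqrt{\frac z{2\pi}},\qquad \Lambda=\frac{\mu^2(1+z)^3(1-z+2z^2)}{16\pi z^3}. \tag{5}
$$

*Conditionally on $|Z_N|<y$, w.h.p. both $\log\mathcal N_+$ and $\log\mathcal N_0$ equal*

$$
Np\left[H\!\left(\frac12+\frac{|Z_N|}{2y}\right)+o(1)\right].
$$

*Conditionally on $|Z_N|>y$, w.h.p. $\mathcal N_0=1$, and $\log_2\mathcal N_+$ converges in distribution to a Poisson variable of mean $\Lambda$. In particular,*

$$
\mathbb P(\mathcal N_0=1)\to2\Phi(-y),\qquad \mathbb P(\mathcal N_+=1)\to2\Phi(-y)\,e^{-\Lambda}. \tag{6}
$$

The transition thus lies at $\Delta=\frac12\log N+O(1)$. In this window $\log\mathcal N_+$ is either of order $\sqrt{N/\log N}$ or of order one, with nothing in between. The Poisson variable counts adjacent pairs of nearly tied vertices that hold each other in place. These pairs die out in the same window in which the tied vertices lose the ability to restore balance.

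*Limit of cluster updates*— A state is *$k$-metastable* if no flip of at most $k$ spins increases $Q$. The number of informative $k$-metastable states lies between $\mathcal N_0$ and $\mathcal N_+$, so the location of the transition does not depend on $k$. The quality of these states does. Let $\Gamma_k$ be the largest value of $\max Q-Q(\boldsymbol s)$ over informative $k$-metastable states. In these units, one extra cut edge costs $4$.

**Theorem 3.** *Fix $k\ge1$, and let $\Delta/\log N\to\beta\in(0,\infty)$. If $\beta>1/(k+1)$, then $\Gamma_k\to0$ in probability. If $\beta<1/(k+1)$, then w.h.p. $\Gamma_k=N^{1-(k+1)\beta+o(1)}$.*

*Discussion*— The passage from many states to few envisaged in Ref. [3] does occur for the informative states, but its position drifts with $\log N$. At moderate sizes the two boundaries are close. The equations of Ref. [3] depend only on $c(1-\epsilon)^2/(1+\epsilon)^2$, with a reported critical value near $7$. For $c=10,20,30$, this gives $\epsilon\approx0.09,0.26,0.35$. The curve $\Delta=\frac12\log N$ at $N=10^4$ gives $\epsilon\approx0.09,0.22,0.31$.

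The number of metastable states is also a poor measure of hardness. Below the transition, the exact optima alone account for $\log\mathcal N_+$ to leading order as the degree grows. Theorem 3 isolates the states that actually obstruct optimization.

Our results concern bipartitions, equal groups, and fixed $\epsilon$, and we have not made $c_0$ explicit. We do not count uninformative states or analyze how a randomly started algorithm first acquires an overlap.

---

# Supplemental Material

## I. Conventions

Either $c\ge c_0$ is fixed, or $c\to\infty$ with $c=O(\log N)$. Constants $C$ depend only on $\epsilon$ and $\delta$. Statements about the graph hold w.h.p., and asymptotic notation for random variables is meant in probability.

Put $L=\lceil\log^2N\rceil$. By the Chernoff bound, all degrees are at most $L$, except with probability smaller than any power of $1/N$.

Let $\mathrm{vol}(X)=\sum_{i\in X}c_i$, and let $e(i,X)$ be the number of neighbors of $i$ in $X$. Put $h_i=t_i(A\boldsymbol t)_i$, $\theta=(a-b)/c$, and $S=S(\boldsymbol s)=\{i:s_i\ne t_i\}$. Then

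$$
t_i(A\boldsymbol s)_i\ge h_i-2e(i,S). \tag{S1}
$$

## II. Localization of the informative states

### A. Coarse estimate

**Lemma 1.** *Uniformly in $\boldsymbol s$, $Q(\boldsymbol s)=cN[\theta m^2+O(c^{-1/2})]$. Every informative metastable state has $|S|\le CN/\sqrt c$ and $\alpha|M|\le C/\sqrt c$.*

*Proof.* For sign vectors $\boldsymbol s,\boldsymbol s'$, the quantity $\boldsymbol s'^{\top}(A-\mathbb EA)\boldsymbol s$ is a sum of independent centered terms bounded by $2$, with total variance at most $2cN$. For $c\ge4$, Bernstein's inequality shows that its modulus exceeds $3\sqrt cN$ with probability at most $2e^{-3N/2}$. A union bound over the $4^N$ pairs gives

$$
\|A\boldsymbol s-c\bar s\boldsymbol 1-\theta cm\boldsymbol t\|_1\le C\sqrt cN
$$

for all $\boldsymbol s$, where $\bar s=N^{-1}\sum_i s_i$. Taking $\boldsymbol s=\boldsymbol1$ gives $\sum_i|c_i-c|\le C\sqrt cN$. Hence $\alpha M=\bar s+O(c^{-1/2})$ and

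$$
\|B\boldsymbol s-\theta cm\boldsymbol t\|_1\le C\sqrt cN. \tag{S2}
$$

This proves the formula for $Q$.

In an informative metastable state, each $i\in S$ has $t_i(B\boldsymbol s)_i\le\alpha c_i^2=o(1)$. It therefore contributes at least $\theta c\delta/2$ to Eq. (S2). This bounds $|S|$, and $|\bar s|\le2|S|/N$ then bounds $M$. ∎

Global maximizers thus have $m^2\ge1-C/\sqrt c$. Likewise, $m^2$ cannot fall by more than $C/\sqrt c$ during a greedy run. This justifies the two consequences stated in the main text.

### B. Droplets

Fix a small $\eta\in(0,1)$. Call a vertex set $X$ *soft* if

$$
h_i\le2e(i,X)+\eta c_i\qquad\text{for all }i\in X .
$$

Unions of soft sets are soft, and so are the connected components of a soft set. A *droplet* is a connected soft set with at most $\eta N$ vertices.

**Lemma 2.** *For each $\xi>0$ there is $\eta>0$ such that, for large $c$, the expected number of droplets with $n$ vertices is at most $N\omega^n$, where $\omega=e^{-(1-\xi)\Delta}$.*

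*Proof.* Fix $X$ with $n\le\eta N$ vertices, and put

$$
Y=\sum_{i\in X}\,[\,h_i-2e(i,X)-\eta c_i\,].
$$

If $X$ is soft, then $z^Y\ge1$. An edge inside $X$ adds at least $-8$ to $Y$, and an edge $ij$ leaving $X$ adds $t_it_j-\eta$.

We bound $\mathbb E[z^Y;X\text{ connected}]$. Summing over spanning trees, the pairs inside $X$ contribute a factor of at most

$$
n^{n-2}(\rho_{\rm in}z^{-8})^{n-1}\exp(\rho_{\rm in}z^{-8}n^2).
$$

The pairs leaving a given $i\in X$ contribute at most

$$
\exp(az^{1-\eta}+bz^{-1-\eta}-c+\rho_{\rm in}n).
$$

Now $az=b/z=g$, $c-2g=\Delta$, $\rho_{\rm in}n\le2\eta c$, and $\binom Nn n^{n-2}\le(eN)^n$. The expected number of droplets is therefore at most $N(Cc\,e^{-\Delta+C\eta c})^n$. Since $\Delta$ is a fixed multiple of $c$, it suffices to take $\eta$ small and then $c$ large. ∎

We take $\xi\le1/10$ and let $W$ be the union of all droplets. From now on, a *component* is a connected component of $W$. Let $R$ consist of the vertices in components of size at least two, together with all vertices of degree above $c^2$.

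A state is *admissible* if $S\subseteq W$. No edge joins two components, so the cut of an admissible state is a constant plus a separate contribution from each component.

**Lemma 3.**

*(a) Every component is a droplet with at most $\log N$ vertices.*

*(b) Every nonempty $U\subseteq V\setminus W$ with $|U|\le\log N$ contains a vertex $i$ with $h_i>2e(i,W\cup U)+\eta c_i$.*

*(c) $\mathrm{vol}(W)\le Ne^{-4\Delta/5}$ and $\mathrm{vol}(R)\le Ne^{-7\Delta/4}$.*

*(d) Informative metastable states are admissible, and admissible states are informative.*

*Proof.* (a) By Lemma 2, no droplet has more than $\log N$ vertices. The union of two intersecting or adjacent droplets is then a droplet. So the maximal droplets are the components.

(b) Otherwise, $U$ together with its adjacent components is a soft set of size at most $\log N+L\log^2N$. It would then lie in $W$.

(c) The expected volume of the vertices of degree above $c^2$ is at most $Ne^{-c^2}$. On the event in (a), Lemma 2 thus bounds the expectations of the two volumes by $3c^2N\omega$ and $4c^2N\omega^2$. If $c\to\infty$, apply Markov's inequality. If $c$ is fixed, apply the law of large numbers in Sec. II C, which uses only Lemma 2 and (a).

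(d) For $i\in S$, Eqs. (3) and (S1) and Lemma 1 give

$$
h_i-2e(i,S)\le\alpha c_i(|M|+c_i)\le\eta c_i .
$$

So $S$ is soft, and $|S|\le\eta N$ implies $S\subseteq W$. The second claim follows from (c). ∎

### C. Law of large numbers at fixed degree

Consider the Galton–Watson tree with a uniform root spin, in which each vertex has $\mathrm{Poisson}(a)$ children of its own spin and $\mathrm{Poisson}(b)$ children of the opposite spin. For fixed $a,b,r$, the fraction of vertices of the block model with a given labeled radius-$r$ neighborhood converges in probability to the corresponding probability for this tree (Lemma 2.3 in the arXiv version of Ref. [13]).

Let $X_i$ be the component containing $i$, or the empty set if $i\notin W$. If $|X_i|\le r$, then $X_i$ is the union of the droplets of size at most $r$ that contain $i$. This union is determined by the radius-$(r+1)$ neighborhood. By Lemma 2, the expected fraction of vertices with $|X_i|>r$ is at most $\sum_{n>r}n\omega^n$.

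The same tail bound passes to the tree. There, the union $X$ of all finite connected soft sets containing the root is thus almost surely finite.

Suppose that $F_i$ is determined by the labeled edges meeting $X_i\cup\{i\}$, and that $|F_i|\le C(1+c_i)$. The degrees are uniformly integrable. Letting $r\to\infty$ therefore shows that $N^{-1}\sum_iF_i$ converges in probability to the expectation of $F$ at the root.

## III. Tied vertices and volume balance

Let $T$ be the set of tied vertices, and put $T_0=T\setminus R$. Each vertex of $T_0$ is a component by itself, has even degree, and does not affect the cut of an admissible state. With $\mathrm{sgn}\,0=0$, define

$$
\hat M=\sum_ic_it_i\,\mathrm{sgn}\,h_i .
$$

For $u\in U\subseteq V$, the *external field* of $u$ is $x_u=\sum_{j\notin U}A_{uj}t_j$. These fields are independent of one another and of the edges inside $U$.

**Lemma 4.** *(a) For bounded $|U|$ and a fixed integer $x$, $\mathbb P(x_u=x)=(1+o(1))z^{-t_ux}p$ as $c\to\infty$.*

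*(b) If $c\to\infty$, then $\mathbb E\,\mathrm{vol}(T)=O(gNp)$ and $\hat M=M(\boldsymbol t)+o(\sqrt{cN})$. If also $Np\ge N^{1/3}$, then*

$$
|T_0|=(1+o(1))Np,\qquad\sum_{i\in T_0}|c_i-2g|=o(gNp). \tag{S3}
$$

*(c) If $c$ is fixed, then $\hat M=o(N)$ and $\mathrm{vol}(T_0)\ge gNp\ge4\,\mathrm{vol}(R)$.*

*(d) If $Np\ge N^{1/3}$, then $T_0$ contains at least $L$ vertices of each of the degrees $d=2\lfloor g\rfloor$ and $d+2$.*

*Proof.* We have $\mathbb Ez^{h_i}=(1+o(1))e^{-\Delta}$. Under the measure tilted by $z^{h_i}$, the numbers of neighbors of $i$ in the two groups are independent binomials. Each is within total variation distance $O(c^2/N)$ of $\mathrm{Poisson}(g)$. Deleting boundedly many potential neighbors changes none of this. The local limit theorem gives (a), and also

$$
\mathbb P(h_i=0,\,c_i=d')=(1+o(1))\frac{e^{-\Delta}}{2\pi g}\quad(d'=d,\,d+2),
$$

$$
\mathbb E[\,|c_i-2g|;\,h_i=0]=O(\sqrt g\,p),\qquad \mathbb E[(1+c_i)^2;\,h_i\le1]\le Cc^2e^{-\Delta}.
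$$

Isolated vertices have probability about $e^{-c}=o(p)$.

Let $\phi_i$ depend only on the two neighbor counts of $i$, with $|\phi_i|\le2c_i\mathbf 1\{h_i\le0\}$. Given $A_{ij}$, the variables $\phi_i$ and $\phi_j$ are independent, and their conditional means are $O(ce^{-\Delta})$. Hence $|\mathrm{Cov}(\phi_i,\phi_j)|\le C\rho_{\rm in}c^2e^{-2\Delta}$, and

$$
\mathrm{Var}\sum_i\phi_i\le Cc^2Ne^{-\Delta}.
$$

Apply Chebyshev's inequality to $|T|$, to the two degree counts, and to $\hat M-M(\boldsymbol t)$. The last has mean zero by the symmetry between the groups. Use Markov's inequality for $\sum_T|c_i-2g|$, or Sec. II C if $c$ is fixed. Removing $R$ has a negligible effect by Lemma 3(c).

Finally, $M(\boldsymbol t)$ is twice the difference between the numbers of edges inside $V_1$ and inside $V_2$. It is asymptotically normal with variance $2aN$. ∎

**Lemma 5.** *Every informative metastable state satisfies*

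$$
s_i=t_i\,\mathrm{sgn}\,h_i\qquad\text{for all non-isolated }i\notin T\cup R. \tag{S4}
$$

*Any state satisfying Eq. (S4) obeys*

$$
\Big|M-\hat M-\sum_{i\in T_0}c_is_i\Big|\le2\,\mathrm{vol}(R). \tag{S5}
$$

*Every informative metastable state also obeys*

$$
|M|\le\max\{L,\ |\hat M|-\mathrm{vol}(T_0)+2\,\mathrm{vol}(R)\}. \tag{S6}
$$

*Proof.* Outside $W$, we have $h_i>0$ and $s_i=t_i$. For $i\in W\setminus R$, we have $(A\boldsymbol s)_i=t_ih_i$ and $c_i\le c^2$. Since $|M|\le|M(\boldsymbol t)|+2\,\mathrm{vol}(W)$, Lemma 3(c) makes the right side of Eq. (3) smaller than $1$ in modulus. This proves Eq. (S4), and Eq. (S5) is immediate.

For $i\in T_0$, Eq. (3) reads $s_iM\le c_i$. If $|M|>L$, all these spins equal $-\mathrm{sgn}\,M$, and Eq. (S5) gives Eq. (S6). ∎

**Lemma 6.** *(a) If $|M(\boldsymbol s)|\le2$ and $\mathrm{cut}(\boldsymbol s')\ge\mathrm{cut}(\boldsymbol s)$, then $Q(\boldsymbol s')\le Q(\boldsymbol s)$.*

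*(b) Let $T'\subseteq T_0$ contain $L$ vertices of each of the degrees $d$ and $d+2$. Suppose the spins outside $T'$ satisfy*

$$
\Big|\sum_{i\notin T'}c_is_i\Big|\le\mathrm{vol}(T')-2L^2 .
$$

*Then the spins on $T'$ can be chosen so that $|M|\le2$.*

*Proof.* (a) A larger cut costs at least $4$, whereas $\alpha M(\boldsymbol s)^2\le4\alpha$. For equal cuts, note that the positive side has volume congruent to the cut modulo $2$. Hence $M\equiv2(\mathrm{cut}-|E|)\pmod 4$, and a value with $|M|\le2$ has the least modulus in its residue class.

(b) Reserve $L$ pairs of vertices with degrees $(d,d+2)$. Assign the other spins of $T'$ one at a time, each opposite to the running sum. The sum ends with modulus at most $L$. A reserved pair with opposite spins adds $+2$ or $-2$ at will. Applying the same rule to the pairs gives $|M|\le2$. ∎

We also use the following consequence of Eq. (2):

$$
\text{if }|M|=O(\sqrt{cN}),\text{ flipping at most }\log N\text{ spins changes }\alpha M^2\text{ by }o(1). \tag{S7}
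$$

## IV. Derivation of the number of metastable states

### A. Fixed degree: Theorem 1

For a component $X$, let $\mathcal Z(X)$ count the assignments on $X$ that satisfy $s_i(A\boldsymbol s)_i\ge0$ for all $i\in X$, with planted spins outside $X$. Isolated vertices remain frozen. An assignment minimizing the cut qualifies, so $1\le\mathcal Z(X)\le2^{|X|}$.

By Lemma 4(c) and Eq. (S6), every informative metastable state has $|M|\le L$. The right side of Eq. (3) is then $o(1)$, while its left side is an integer. Hence $\mathcal N_+\le\prod_X\mathcal Z(X)$.

For the lower bound, fix a small $\zeta>0$. Choose $T'\subseteq T_0$ of size $\lceil\zeta N\rceil$ containing the vertices required in Lemma 6(b). On every component outside $T'$, choose one of the $\mathcal Z(X)$ assignments uniformly and independently. Keep the planted spins outside $W$.

Let $\langle s_i\rangle$ denote the resulting mean spin, and set it to zero on $T'$, as it is on the rest of $T_0$. The sum $\sum_{i\notin T'}c_is_i$ has mean $\sum_ic_i\langle s_i\rangle$. This is $o(N)$ by Sec. II C and the symmetry between the groups. Its variance is at most $NL^2\log N$. So at least half of the choices have modulus at most $\zeta N$, whereas $\mathrm{vol}(T')\ge2\zeta N$. Complete each of these choices to a state with $|M|\le2$.

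These states satisfy $s_i(A\boldsymbol s)_i\ge0$ everywhere. Outside $W$, this follows from Eq. (S1) and Lemma 3(b) with $U=\{i\}$. If equality holds at a non-isolated vertex, its degree is even, so $s_iM\le2\le c_i$. Thus Eq. (3) holds at every vertex, and

$$
2^{-\lceil\zeta N\rceil-1}\prod_X\mathcal Z(X)\le\mathcal N_+\le\prod_X\mathcal Z(X). \tag{S8}
$$

Applying Sec. II C and letting $\zeta\to0$ gives

$$
f=\mathbb E\left[\frac{\log\mathcal Z(X)}{|X|};\ X\neq\emptyset\right], \tag{S9}
$$

where $X$ is the finite soft set at the root of the tree.

For $\mathcal N_0$, replace $\mathcal Z(X)$ by the number of assignments minimizing the contribution of $X$ to the cut. The upper bound follows from Eq. (S7). The states built for the lower bound are global maximizers by Lemma 6(a).

In both products, a tied singleton contributes a factor $2$ and any other singleton a factor $1$. The remaining components contribute between $1$ and $2^{|R|}$. Lemmas 3(c) and 4(a) now give positivity and Eq. (4). ∎

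### B. Balanced phase

We turn to Theorem 2. Put

$$
y_N=\frac{2gNp}{\sqrt{2aN}}=\sqrt{\frac z{2\pi}}\,\sqrt Ne^{-\Delta}.
$$

Suppose that $\mu>0$ and that $u=|Z_N|/y_N\le1-\zeta$ for a fixed $\zeta>0$. By Lemma 4(b),

$$
|\hat M|=(u+o(1))\,2gNp,\qquad \mathrm{vol}(T_0)=(1+o(1))\,2gNp .
$$

Also $|R|\le\mathrm{vol}(R)=o(Np)$. So Eq. (S6) forces $|M|\le L$ in every informative metastable state. Equations (S3) and (S5) then give, uniformly over these states,

$$
\Big|\sum_{i\in T_0}s_i\Big|=(u+o(1))Np .
$$

Such a state is determined by its spins on $T_0\cup R$. Therefore

$$
\log\mathcal N_+\le Np\,[H(\tfrac{1+u}2)+o(1)].
$$

Conversely, take a global maximizer with $m>0$ and keep its spins outside $T_0$. Fix $\zeta'\in(0,\zeta)$. Choose $T'\subseteq T_0$ of size $\lceil\zeta'Np\rceil$ containing the vertices required in Lemma 6(b). On $T_0\setminus T'$, choose any spins whose sum is within $1$ of $-\hat M/2g$.

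By Eqs. (S3) and (S5), $\sum_{i\notin T'}c_is_i=o(gNp)$, while $\mathrm{vol}(T')=(2+o(1))\zeta'gNp$. We can therefore complete the state to $|M|\le2$. The cut has not changed, so Lemma 6(a) shows that the result is again a global maximizer. Counting the choices and letting $\zeta'\to0$ gives

$$
\log\mathcal N_0\ge Np\,[H(\tfrac{1+u}2)-o(1)].
$$

If $\mu=\infty$, then $u\to0$, which proves part (a). If $0<\mu<\infty$, letting $\zeta\to0$ proves the first assertion of part (c).

### C. Saturated phase

Suppose that $\mu<\infty$, with $y=0$ when $\mu=0$. By symmetry, it suffices to consider $Z_N\le-y-\zeta$.

Now $e^{-\Delta}=O(N^{-1/2})$, so $N\omega^3\to0$ and all components have at most two vertices. Moreover, $\mathrm{vol}(W)=O(N^{3/5})$, so the right side of Eq. (3) is $o(1)$ in every admissible state. Finally, $\mathrm{vol}(R)=O(N^{1/8})$ and $\mathrm{vol}(T_0)/\sqrt{2aN}\to y$. By Eq. (S5), every state satisfying Eq. (S4) thus has $M<-L$.

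It follows that the informative metastable states are exactly the admissible solutions of

$$
s_i=\mathrm{sgn}\big[(A\boldsymbol s)_i+\tfrac12\big]\qquad\text{for all non-isolated }i. \tag{S10}
$$

Indeed, each of Eqs. (3) and (S10) implies Eq. (S4), and the two are equivalent once $M<-L$.

Outside $W$, Eq. (S10) holds automatically by Lemma 3(b). On a singleton component it has one solution. On a component $\{v,w\}$, it forces $s_v=s_w$ if the external field $x_v$ lies in $\{-1,0\}$, and otherwise it determines $s_v$ outright. The same holds for $w$. There are thus two solutions if $x_v,x_w\in\{-1,0\}$, and one solution otherwise.

Call an edge with $x_v,x_w\in\{-1,0\}$ *bistable*. Such an edge is a droplet, and hence a component. If $J$ is the number of bistable edges, then

$$
\mathcal N_+=2^J .
$$

Switching a bistable edge from $--$ to $++$ changes the cut by $-x_v-x_w\in\{0,1,2\}$. It also strictly decreases $\alpha M^2$, by an amount $o(1)$. So $++$ is strictly better if $x_v=x_w=0$, and $--$ is strictly better otherwise, whatever the other edges do. Hence $\mathcal N_0=1$.

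It remains to find the law of $J$. Consider ordered tuples of $r$ distinct bistable edges, with vertex set $U$. All external fields relative to $U$ are bounded by $2r+1$ in modulus. By Lemma 4(a), each connected $n$-vertex piece of the graph induced on $U$ contributes a factor $O(Nc^{n-1}p^n)$ to the expected number of tuples. Since $Ncp^2=O(1)$ and $cp\to0$, only induced matchings contribute in the limit. Each of their edges contributes

$$
\lim\ Np^2\left[\frac a4(1+z)^2+\frac a4(1+z^{-1})^2+\frac b2(1+z)(1+z^{-1})\right]=\Lambda .
$$

The pairs meeting $U$ change $M(\boldsymbol t)$ by $O(L)$. The remaining pairs are independent of them and obey the same central limit theorem. Hence

$$
\mathbb E[J(J-1)\cdots(J-r+1);\ Z_N<-y]\to\Lambda^r\,\Phi(-y).
$$

Conditionally on $Z_N<-y$, the variable $J$ is therefore asymptotically Poisson with mean $\Lambda$. When $\mu=0$, the same estimate gives $\mathbb EJ\to0$. Letting $\zeta\to0$ completes the proof of Theorem 2. ∎

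## V. Cluster updates

We now prove Theorem 3. By Lemma 2, for fixed $n$, the number of vertices in components of size at least $n$ is at most

$$
N^{1-n(1-\xi)\beta+o(1)}. \tag{S11}
$$

Here $\xi$ may be taken arbitrarily small.

### A. Upper bound

If $\beta<2/5$, all informative metastable states have $|M|\le L$ by Sec. IV B. If $\beta\ge2/5$, then $\mathrm{vol}(R)=o(\sqrt{cN})$, and Eqs. (S5) and (S6) give

$$
|M|=\max\{0,\ |\hat M|-\mathrm{vol}(T_0)\}+o(\sqrt{cN}).
$$

In either case $|M|=O(\sqrt{cN})$, and $\alpha M^2$ is the same in all these states up to $o(1)$.

By Eq. (S7), an informative $k$-metastable state minimizes the cut on every component with at most $k$ vertices. Thus $\Gamma_k$ is at most $o(1)$ plus $4L$ times the number of vertices in larger components. Equation (S11) with $n=k+1$ gives both upper bounds. When $(k+1)\beta>1$, no larger component exists.

### B. Lower bound

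Let $(k+1)\beta<1$. Then $\beta<1/2$, so Sec. IV B applies. A *trap* is an induced path on $k+1$ vertices of $V_1$ whose external fields, in order, are $1,0,\dots,0$.

By Lemma 4(a), the number $J_k$ of traps has mean of order $Nc^kp^{k+1}=N^{1-(k+1)\beta+o(1)}$. In its second moment, pairs of paths whose union induces a connected graph contribute

$$
O\Big(\sum_{n=k+1}^{2k+2}Nc^{n-1}p^n\Big)=O(\mathbb EJ_k).
$$

The other pairs contribute $(1+o(1))(\mathbb EJ_k)^2$. Hence $J_k=(1+o(1))\mathbb EJ_k$.

Every trap is a droplet, and each vertex lies in at most $(k+1)L^k$ traps. Take $\xi<1/(k+2)$. Equation (S11) with $n=k+2$ then shows that all but $o(J_k)$ traps are entire components.

Start with all spins of such a trap $X$ negative, and flip a nonempty subset $U\subseteq X$. The cut changes by the number of path edges between $U$ and $X\setminus U$, minus $\sum_{v\in U}x_v$. This is nonnegative if $U\ne X$, and equals $-1$ if $U=X$.

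Take a global maximizer with $m>0$. By Eq. (S7), it minimizes the cut on every component. Set all spins of all trap components to $-1$. This preserves Eq. (S4), so Lemma 6(b) with $T'=T_0$ lets us restore $|M|\le2$. The resulting admissible state $\boldsymbol s$ satisfies

$$
\max Q-Q(\boldsymbol s)\ge(4-o(1))J_k .
$$

Finally, let $\boldsymbol s'$ differ from $\boldsymbol s$ in at most $k$ spins. By Lemma 3(b) and Eq. (S1), the flipped spins outside $W$ can be reset one at a time, each reset lowering the cut. The remaining flips cannot lower the cut on a trap component, which has $k+1$ vertices. They cannot lower it on any other component, where it is already minimal. Thus $\mathrm{cut}(\boldsymbol s')\ge\mathrm{cut}(\boldsymbol s)$, and Lemma 6(a) gives $Q(\boldsymbol s')\le Q(\boldsymbol s)$.

So $\boldsymbol s$ is informative and $k$-metastable, and $\Gamma_k\ge N^{1-(k+1)\beta-o(1)}$. ∎
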